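# Layer-wise Training of Deep Linear Networks without a Small Initial Loss: Global Convergence, a Sharp Width Threshold, and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient descent (BCGD) trains a deep linear network one layer at a time. Shin proved that, from an orthogonal-like initialization, it converges at a linear rate per iteration if the initial loss is small, or if the output is scalar and the network is deep. We remove the small-loss assumption for every output dimension, keeping the algorithm and its learning rate. If the width is at least the sum of the input and output dimensions, almost every orthogonal initialization gives a depth-independent linear rate for every nonzero target, once the depth exceeds an explicit polynomial bound. The weights are not rescaled and may move far from their initial values. The width is optimal when both dimensions are at least two: below it, every orthogonal initialization needs exponentially many iterations in the depth on some well-conditioned problem. We also obtain global convergence at Shin's width for randomized instances with unequal dimensions, and enlarge his basin of convergence to the optimal order. For a class of problems, we prove that depth lowers the iteration count from order $\kappa^2\log(1/\varepsilon)$ to order $\kappa+\log(1/\varepsilon)$, where $\kappa$ is the condition number of the input data.

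**Keywords:** deep linear networks; layer-wise training; block coordinate gradient descent; orthogonal initialization.

## 1. Introduction

Layer-wise training replaces the simultaneous update of all weights by a sequence of single-layer updates. Its convergence theory mostly concerns formulations with auxiliary variables. For these, convergence to stationary points is known [18], as is convergence to global minima for linearly independent samples [1]. Less is known about cyclic gradient steps on the original loss.

Deep linear networks (DLNs) are the standard model for such questions. End-to-end gradient descent (GD) on DLNs converges linearly under a small initial loss [2, 4], for widths polynomial in the condition number [7, 8], and for whitened data with a zero last layer [17]. Zou, Long and Gu [20] showed that width $n_0+n_L$ suffices, where $n_0$ and $n_L$ are the input and output dimensions. They freeze the outer layers and multiply the last one by a large data-dependent factor, so that training is lazy in the sense of [5]. Other analyses rely on the conservation laws of gradient flow, and need the flow itself or small steps [10, 11]. In this line, Zhang and Peyré [19] recently obtained global rates for two layers; their extension to deep residual networks assumes a bound along the trajectory. Alternating GD with two factors was analyzed in [16].

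The closest work is Shin's analysis of BCGD [14]. At width $\max\{n_0,n_L\}$, he proved that each iteration contracts the residual by the factor $1-\eta/(5\kappa^2)$, where $\eta\in(0,1]$ is a normalized learning rate. His hypothesis requires the initial network to lie within distance $O(\kappa^{-2})$ of the minimizer, which must therefore have nearly orthonormal rows or columns. He removed this hypothesis only for scalar output and large depth.

In this paper we treat arbitrary output dimensions and arbitrary initial losses. As in Shin's scalar-output theorem, the first sweep brings the network close to the optimum. Two difficulties then arise. With several outputs, the product of the trained layers may lose rank. Also, layers that have moved far may amplify later updates. We handle the first by an exact conservation law, which holds during the first sweep at any step size. For the second, we show that products of trained layers grow at most linearly in the number of factors. To our knowledge, the result is the first global linear rate for BCGD on multi-output DLNs of large depth.

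Next, we show that $n_0+n_L$ is the exact width at which such a guarantee becomes available for all data. Lastly, we prove, for a class of problems, the acceleration by depth that was observed numerically in [14] and discussed for GD in [3].

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives two examples. The main proofs are in the appendices.

## 2. Setup and Preliminary

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a $p\times q$ matrix $A$, $\sigma_{\min}(A)$ is its $\min\{p,q\}$-th singular value, and $\kappa(A)=\|A\|/\sigma_{\min}(A)$.

The network has $L\ge2$ layers and common hidden width $n\ge\max\{n_0,n_L\}$. We put $W_{i:j}=W_i\cdots W_j$, and empty products are identities.

### 2.1. Global minimum of the loss

Let $X\in\mathbb R^{n_0\times m}$ have full row rank, let $Y\in\mathbb R^{n_L\times m}$, and set $\kappa=\kappa(X)$. The loss $\mathcal L=\frac12\|W_{L:1}X-Y\|_F^2$ is minimized when $W_{L:1}=W^*:=YX^\dagger$. Let $W^{(t)}$ be the value of $W_{L:1}$ after $t$ iterations, and define
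$$E_t=W^{(t)}-W^*,\qquad r_t=\|E_tX\|_F .$$
The excess loss after $t$ iterations is $r_t^2/2$.

### 2.2. Block coordinate gradient descent

An iteration changes one layer:
$$W_j\leftarrow W_j-\tau G_j,\qquad G_j=W_{L:j+1}^T(W_{L:1}-W^*)XX^TW_{j-1:1}^T .$$
A sweep visits $j=1,\dots,L$ (ascending) or $j=L,\dots,1$ (descending), and sweeps are repeated. We use the two learning rates of [14]:
$$\tau=\frac{\eta}{\|W_{L:j+1}\|^2\,\|W_{j-1:1}X\|^2},\qquad 0<\eta\le1, \tag{N}$$
$$\tau=\frac{\|G_j\|_F^2}{\|W_{L:j+1}G_jW_{j-1:1}X\|_F^2}. \tag{O}$$
Rule (O) is exact line search, and in statements about it we set $\eta=1$. If $G_j=0$, the layer is left unchanged.

### 2.3. Initialization

An initialization is *orthogonal* if $W_1$ has orthonormal columns, $W_L$ has orthonormal rows, and the other layers are orthogonal matrices. All initializations below are of this kind, apart from the rescaling in Corollary 3.5. By the width theorem of [14, Section 3], Shin's *orth-identity* initialization reduces to an orthogonal one with $n=\max\{n_0,n_L\}$.

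We always have $\|W^{(0)}\|\le1$. Equality holds exactly when the range of $W_{L-1:1}$ meets the row space of $W_L$ nontrivially. This is forced if $n<n_0+n_L$. If $n\ge n_0+n_L$, it has probability zero for independent uniformly distributed layers. One can then also make the two subspaces orthogonal, so that $W^{(0)}=0$, as in [20].

## 3. Convergence Analysis

Throughout, $P$ is the orthogonal projector onto the range of $E_0$.

### 3.1. Global convergence of BCGD

**Theorem 3.1.** *Let $W^*\neq0$, and suppose that one of the following holds.*

- **(a)** *The ordering is ascending or descending, and $\|W^{(0)}\|<1$. Put $\delta=(1-\|W^{(0)}\|^2)^{1/2}$.*
- **(b)** *The ordering is ascending, and $\|PW^{(0)}\|<1$. Put $\delta=(1-\|PW^{(0)}\|^2)^{1/2}$.*
- **(c)** *The ordering is descending, $n=n_0$, and $W^*=\overline W+SQ$. Here $X$ and $\overline W$ are fixed, and $S$ is a fixed square matrix with singular values in $[\sigma,1]$, where $\sigma>0$. The matrices $W^{(0)}$ and $Q$ are independent and uniform among $n_L\times n_0$ matrices with orthonormal rows. For a sufficiently large absolute constant $C$,*
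$$n_0\ge C\,\Gamma^2n_L,\qquad \Gamma:=(1+\|\overline W\|)(1+\log\kappa)/\sigma .$$
*Put $\delta=\sigma/4$. In this case the conclusions hold with probability at least $1-\exp(-n_0/(C\Gamma^2))$.*

*Define*
$$a=\sqrt{1+(\|W^*\|+\|E_0\|_F)^2},\qquad \chi=\frac{a\kappa}{\delta},\qquad L_0=\frac{62\chi^2}{\eta}\log\Big[\frac{3\chi}{\eta}\Big(1+\frac{r_0}{\|W^*X\|}\Big)\Big].$$
*Then BCGD with rule (N) has the following properties.*

1. *At every depth, $r_t\le(1-\eta/\chi^2)^t\,r_0$ for $0\le t\le L$.*
2. *If $L\ge L_0$, the weights converge to a global minimizer, and*
$$r_t\le \exp\Big(-\frac{\eta t}{8\chi^2}\Big)\,r_0\qquad\text{for all }t\ge0 .$$

*In cases (a) and (b), part 1 also holds for rule (O), with $\|E_0\|_F$ replaced by $r_0/\sigma_{\min}(X)$ in the definition of $a$.*

*Proof.* See Appendix C, which uses Lemmas 3.2 and 3.3 below. ∎

In particular, one update per layer gives $r_L\le\varepsilon r_0$ whenever $L\ge\eta^{-1}\chi^2\log(1/\varepsilon)$.

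Case (a) places no restriction on the size or rank of the target, and it holds almost surely for uniform layers when $n\ge n_0+n_L$. If $n\ge16(n_0+n_L)$, then $\delta^2\ge1/2$ with probability at least $1-2e^{-n/200}$. Indeed, $W^{(0)}$ has the law of $\Omega_1(\Omega^T\Omega)^{-1/2}$, where $\Omega$ is an $n\times n_0$ standard Gaussian matrix and $\Omega_1$ consists of its first $n_L$ rows. Each of the bounds
$$\|\Omega_1\|\le\sqrt{n_0}+\sqrt{n_L}+x,\qquad \sigma_{\min}(\Omega)\ge\sqrt n-\sqrt{n_0}-x$$
fails with probability at most $e^{-x^2/2}$ [6]. Taking $x=\sqrt n/10$ gives $\|W^{(0)}\|<0.7$.

Cases (b) and (c) cover the orth-identity initialization itself. If $n=n_L\ge2n_0$ and $W^*$ has rank $n_0$, then (b) holds almost surely for uniform $W^{(0)}$. To see this, note that failure of (b) gives $W^{(0)}x=(W^{(0)}-W^*)y$ for some $x\ne0$ and some $y$. The ranges of $W^{(0)}$ and $W^*$ almost surely meet only in $0$, which forces $y=0$ and then $x=0$.

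Case (c) is a smoothed analysis in the sense of [15], for many inputs and few outputs. The input matrix is arbitrary. For bounded $\overline W$, a perturbation of order $(1+\log\kappa)\sqrt{n_L/n_0}$ is enough.

The proof starts from a closed form of the first sweep.

**Lemma 3.2.** *Let $0\le t<L$, and let $\tau_t$ be the learning rate of iteration $t+1$ under either rule. Then*
$$\begin{aligned}
\text{descending:}\quad&E_{t+1}=E_t-\tau_tN_tE_tXX^T,& N_t&=I-W^{(0)}W^{(0)T}+W^{(t)}W^{(t)T},\\
\text{ascending:}\quad&E_{t+1}=E_t-\tau_tE_tXX^TN_t,& N_t&=I-W^{(0)T}W^{(0)}+W^{(t)T}W^{(t)}.
\end{aligned}$$
*Under (N), $\tau_t$ equals $\eta/(\|N_t\|\|X\|^2)$ and $\eta/\|X^TN_tX\|$, respectively.*

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, $N_t\succeq\delta^2I$ for $0\le t<L$. In cases (a) and (b) this holds for both rules. In case (c) it holds for rule (N), with the stated probability.*

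*Proof.* See Appendix B. ∎

For two layers, the number $\delta$ of case (a) agrees, up to normalization, with the support margin that gradient flow conserves in [19].

### 3.2. Convergence at every depth

When the initial loss is small, no depth threshold is needed.

**Theorem 3.4.** *Suppose that $r_0\le\sigma_{\min}(X)/7$. Then, at every depth, for either ordering and either rule,*
$$r_t\le\Big(1-\frac{\eta}{5\kappa^2}\Big)^t r_0\qquad\text{for all }t\ge0. \tag{3.1}$$

*Proof.* See Appendix D. ∎

The rate (3.1) is that of Shin's small-loss theorem. Appendix D checks that his hypothesis implies $\|E_0\|_F\le8/(7+49\kappa^2)$, whereas ours already follows from the weaker bound $\|E_0\|_F\le1/(7\kappa)$. Theorem 3.4 therefore contains his result.

The rescaling device of [5, 20] extends (3.1) to all data, at the price of lazy training.

**Corollary 3.5.** *Let $n\ge n_0+n_L$ and $W^{(0)}=0$. If one initial layer is multiplied by a positive number $g\ge7\|Y\|_F/\sigma_{\min}(X)$, then (3.1) holds at every depth, for either ordering and either rule.*

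*Proof.* Under both rules, multiplying one layer and $W^*$ by $g$ multiplies that layer's iterates by $g$ and leaves the other layers' iterates unchanged. Apply Theorem 3.4 to the target $W^*/g$, using $\|W^*X\|_F\le\|Y\|_F$. ∎

### 3.3. Effect of width

The next result shows that the condition in case (a) is necessary for a guarantee covering all data. It adapts the sign obstruction found for GD in [4, 13]. Rule (N) overcomes that obstruction in the scalar case, but a second direction prevents the learning rate from growing.

**Theorem 3.6.** *Let $n_0,n_L\ge2$, $\|W^{(0)}\|=1$ and $\kappa\ge3$. There are data, depending only on $W^{(0)}$ and $\kappa$, such that $\kappa(X)=\kappa$, $r_0=2\sigma_{\min}(X)$, and $W^*$ has the same singular values as $W^{(0)}$, with the following property. At every depth, for either ordering and every $\eta\in(0,1]$, rule (N) gives*
$$r_t\ge r_0/2\qquad\text{for all }t\le Le^{L/16-1}.$$

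*Proof.* See Appendix E. ∎

Thus the radius in Theorem 3.4 is optimal within a factor of 14 for $\kappa\ge3$.

Fix $\eta$ and an ordering. Call $W^{(0)}$ *universal* if, for all data with $W^*\neq0$, there is $c>0$ such that rule (N) gives $r_t\le e^{-ct}r_0$ for all $t$ and all sufficiently large $L$.

**Corollary 3.7.** *Let $n_0,n_L\ge2$. Then $W^{(0)}$ is universal if and only if $\|W^{(0)}\|<1$. An orthogonal initialization with universal $W^{(0)}$ exists if and only if $n\ge n_0+n_L$.*

*Proof.* Combine Theorem 3.1(a), Theorem 3.6 and Section 2.3. ∎

Shin showed that extra width has no effect under the orth-identity initialization. That scheme has $\|W^{(0)}\|=1$ at every width, so it never crosses this threshold.

### 3.4. Acceleration by depth

In the ascending order, the trained layers act as a preconditioner for the remaining ones.

**Theorem 3.8.** *Use the ascending order and rule (N), and suppose that $\omega:=\|PW^{(0)}\|<1$. Assume that $E_0X/\|X\|$ has rank $n_0$, with nonzero singular values in $[\rho_-,\rho_+]\subset(0,\infty)$. For $0<\varepsilon<1$, set*
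$$\mu=\frac{\eta(1-\omega)}{(1+2\rho_+)^2},\qquad T=\Big\lceil\frac{8\kappa}{\mu\rho_-}\Big\rceil+\Big\lceil\frac{4}{\mu\rho_-^2}\log\frac1\varepsilon\Big\rceil .$$
*If $L\ge T$, then $r_t\le\varepsilon r_0$ for all $t\ge T$.*

*Proof.* See Appendix F. ∎

The rank condition requires $n_L\ge n_0$. For fixed $\eta,\omega,\rho_\pm$, the count is $O(\kappa+\log(1/\varepsilon))$.

For comparison, a depth-one network with the same starting point and rule (N) satisfies $E_t=E_0(I-\eta XX^T/\|X\|^2)^t$. Testing on the weakest singular direction of $X$ gives
$$r_t\ge\rho_-\|X\|\,(1-\eta/\kappa^2)^t. \tag{3.2}$$
Both bounds count single-layer updates. When partial products are stored, the average cost of an update does not depend on $L$.

## 4. Examples

### 4.1. Sharpness of the rate

Take $n_0=n_L=2$, $n=4$ and $W^{(0)}=0$. Let $X=\operatorname{diag}(1,1/\kappa)$ and $W^*=\operatorname{diag}(b,1)$, with $b\ge1$ and $\kappa\ge2$. Use the descending order and rule (N) with $\eta=1$. For $1\le t<L$, Lemma 3.2 gives $W^{(t)}=\operatorname{diag}(b,w_t)$ with $0<w_t<1$, and
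$$1-w_{t+1}=\Big(1-\frac{1+w_t^2}{(1+b^2)\kappa^2}\Big)(1-w_t).$$
Since $\chi^2\le5(1+b^2)\kappa^2$, we get $r_{t+1}\ge(1-10/\chi^2)r_t$. Hence the rate in Theorem 3.1 has the correct order in both $\kappa$ and the size of the target. The last layer moves by $b$ in the first iteration, so this run is far from lazy.

### 4.2. Learning a whitening map

Take $n_L=n_0$, $n=2n_0$, $W^{(0)}=0$, $\|X\|=1$ and $Y=(XX^T)^{-1/2}X$. Then $\omega=0$ and $\rho_\pm=1$. With $\eta=1$, Theorem 3.8 gives
$$T\le72\kappa+36\log(1/\varepsilon)+2 .$$
By (3.2), a depth-one network needs at least $(\kappa^2-1)\log(1/(\varepsilon\sqrt{n_0}))$ iterations for the same accuracy.

## 5. Conclusion

We showed that BCGD on a sufficiently deep linear network needs neither a small initial loss nor a scalar output. Under orthogonal initialization with $n_0,n_L\ge2$, a depth-independent rate for all nonzero targets is available exactly from width $n_0+n_L$ onward. At width $\max\{n_0,n_L\}$, it survives for randomized instances whose dimensions are sufficiently different. When the initial residual has full rank $n_0$, is well conditioned and is on the scale of the inputs, depth provably accelerates training.

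Two questions remain open. We do not know whether the depth threshold in Theorem 3.1 can be removed without rescaling. For exact line search with a large initial loss, our rate covers only the first sweep, after which we know only that the loss does not increase.

## Appendix A. Normal form and proof of Lemma 3.2

The iterates depend on the data only through $W^*$ and $XX^T$, and they do not change when $X$ is scaled with $W^*$ fixed. We therefore replace $X$ by $(XX^T)^{1/2}/\|X\|$. From now on, $X$ is symmetric with spectrum in $[1/\kappa,1]$.

To treat both orderings together, set
$$(V_0,\dots,V_{L+1};M^*)=\begin{cases}(I,W_L,\dots,W_1,X;\ W^*)&\text{descending},\\ (X,W_1^T,\dots,W_L^T,I;\ W^{*T})&\text{ascending}.\end{cases}$$
Write $V_{[i,j]}=V_i\cdots V_j$, $M=V_{[1,L]}$ and $R=V_0(M-M^*)V_{L+1}$, so that $r=\|R\|_F$. The frozen factors $V_0$ and $V_{L+1}$ are symmetric and have norm one. Their least singular values, denoted $\alpha$ and $\beta$, satisfy $\alpha\beta=1/\kappa$.

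Each sweep now visits $j=1,\dots,L$. With $A=V_{[0,j-1]}$, $B=V_{[j+1,L+1]}$ and $G=A^TRB^T$, an iteration is
$$V_j\leftarrow V_j+D,\qquad D=-\tau G,\qquad R\leftarrow R-\tau AA^TRB^TB. \tag{A.1}$$
The matrix $A$ is square or wide, and $B$ is square or tall. We write $D_t$ for the increment in iteration $t$.

Orthogonal changes of basis in the hidden layers commute with (A.1). We may thus assume that initially
$$V_1=F,\qquad V_2=\dots=V_{L-1}=I,\qquad V_L=J,\qquad FF^T=I,\quad J^TJ=I .$$

The following one-step estimates are essentially those of [14].

**Lemma A.1.** *Under either rule, the residual $r_+$ after one iteration satisfies*
$$r_+^2\le r^2-\tau\|G\|_F^2,\qquad r_+\le\Big(1-\frac{\eta}{\kappa(A)^2\kappa(B)^2}\Big)r ,$$
*where the second bound is for full-rank $A$ and $B$. Under (N), $\|D\|\le\eta r/(\|A\|\|B\|)$ if $A,B\neq0$.*

*Proof.* We have $r_+^2=r^2-2\tau\|G\|_F^2+\tau^2\|AGB\|_F^2$, and both rules give $\tau\|AGB\|_F^2\le\|G\|_F^2$. This proves the first bound.

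The operator $R\mapsto AA^TRB^TB$ is self-adjoint, with spectrum between $\sigma_{\min}(A)^2\sigma_{\min}(B)^2$ and $\|A\|^2\|B\|^2$. This gives the second bound for (N), and (O) does at least as well as (N) with $\eta=1$. The last bound follows from $\|G\|\le\|A\|\|B\|r$. ∎

*Proof of Lemma 3.2.* Let $C_t$ and $M_t$ be the values of $V_{[1,t]}$ and $M$ after $t<L$ iterations. In iterations $1,\dots,L-1$ we have $B=JV_{L+1}$, so $D_t(I-JJ^T)=0$. Now $C_1=F+D_1$, and $C_t=C_{t-1}(I+D_t)$ for $t\ge2$. Therefore
$$C_t(I-JJ^T)=F(I-JJ^T),\qquad C_tJ=M_t\qquad(1\le t<L).$$
Splitting the identity as $(I-JJ^T)+JJ^T$ and using $M_0=FJ$, we get
$$C_tC_t^T=I-M_0M_0^T+M_tM_t^T=N_t. \tag{A.2}$$
This also holds for $t=0$.

In iteration $t+1\le L$ we have $A=V_0C_t$ and $B^TB=V_{L+1}^2$. Hence
$$R_{t+1}=R_t-\tau_t\,V_0N_tV_0\,R_t\,V_{L+1}^2, \tag{A.3}$$
with $\tau_t=\eta/\|V_0N_tV_0\|$ under (N). Substituting the two choices of $V_0$ and $V_{L+1}$ proves the lemma. ∎

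## Appendix B. Proof of Lemma 3.3

Case (a) is immediate from the formula for $N_t$.

In case (b), Lemma 3.2 shows that the range of $E_t$ lies in the range of $E_0$. Hence $(I-P)W^{(t)}=(I-P)W^{(0)}$, and
$$N_t\succeq I-W^{(0)T}W^{(0)}+W^{(0)T}(I-P)W^{(0)}=I-W^{(0)T}PW^{(0)}\succeq\delta^2I .$$

For case (c), write $k=n_L$, $d=n_0$, $U=W^{(0)}$ and $\Sigma=X^2$. Since $UU^T=I$, we have $N_t=W^{(t)}W^{(t)T}$. Define
$$Z=Q+S^TU,\qquad \Theta(H)=E_0HZ^T=(U-\overline W-SQ)\,H\,(Q^T+U^TS)$$
for complex $d\times d$ matrices $H$. Then $\|Z\|\le2$, and
$$W^{(t)}Z^T=S+UQ^T-\Theta(I)+E_tZ^T. \tag{B.1}$$
We show that the last three terms are small, uniformly in $t$.

**Step 1: a bound that does not depend on the trajectory.** Put $\widehat N_s=\eta N_s/\|N_s\|$, or $\widehat N_s=0$ if $N_s=0$. Let
$$\Phi_t(z)=(I-z\widehat N_{t-1})\cdots(I-z\widehat N_0).$$
If $\Sigma v=\lambda v$, Lemma 3.2 gives $E_tv=\Phi_t(\lambda)E_0v$. The spectrum of $\Sigma$ lies in $[\kappa^{-2},1]$, so Cauchy's formula yields
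$$E_tZ^T=\frac1{2\pi i}\oint_{|z-1|=1}\Phi_t(z)\,\Theta\big((zI-\Sigma)^{-1}\big)\,dz .$$
Each $\widehat N_s$ is symmetric with eigenvalues $\nu\in[0,1]$. On the contour, $|1-z\nu|\le(1-\nu)+\nu|1-z|=1$, so $\|\Phi_t(z)\|\le1$. By (B.1), for all $t<L$,
$$\|W^{(t)}Z^T-S\|\le\Xi:=\|UQ^T\|+\|\Theta(I)\|+\frac1{2\pi}\oint\big\|\Theta\big((zI-\Sigma)^{-1}\big)\big\|\,|dz|. \tag{B.2}$$

Write $z=1-e^{i\pi u}$ with $|u|\le1$, and let $\lambda\in(0,1]$. The distance $|z-\lambda|=|(1-\lambda)-e^{i\pi u}|$ is at least $\lambda$. It is also at least $|\sin\pi u|\ge|u|$ when $|u|\le\frac12$, and at least $1$ otherwise. Thus
$$\frac1{2\pi}\oint\|(zI-\Sigma)^{-1}\|\,|dz|\le\int_0^1\frac{du}{\max\{\kappa^{-2},u\}}=1+2\log\kappa. \tag{B.3}$$

**Step 2: concentration.** Below, $c_1,C_1,C_2$ are positive absolute constants. We use the following result [9, Theorem 5.17]. Let $d\ge3$, and let $f$ be a real function of two independent Haar matrices in $SO(d)$ that is $\ell$-Lipschitz for the Frobenius metric on the pair. Then
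$$\Pr(f\ge\mathbb Ef+x)\le\exp(-c_1dx^2/\ell^2).$$
Since $k<d$, we can realize $U$ and $Q$ as the first $k$ rows of two such matrices.

Let $K$ be a centered real $k\times k$ matrix function of $(U,Q)$ that is $\ell$-Lipschitz into the spectral norm. Take a $1/4$-net of the unit sphere with at most $9^k$ points. Then $\|K\|\le2\max x^TKy$, with the maximum over pairs of net points. A union bound and integration of the tail give
$$\mathbb E\|K\|\le C_1\ell\sqrt{k/d}. \tag{B.4}$$
The same holds for complex $K$, after separating real and imaginary parts and enlarging $C_1$.

The matrices $U$ and $Q$ are independent and centered, and $\mathbb E\,UHU^T=\mathbb E\,QHQ^T=(\operatorname{tr}H/d)I$. Consequently,
$$\mathbb E\,\Theta(H)=\frac{\operatorname{tr}H}{d}(S-S)=0 .$$
Since $\|E_0\|\le2+\|\overline W\|$ and $\|Z\|\le2$, the function $\Theta(H)$ is Lipschitz with constant $\sqrt2(4+\|\overline W\|)\|H\|$. The function $UQ^T$ is centered and $\sqrt2$-Lipschitz.

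By (B.3) and (B.4), $\Xi$ is $C_2\sigma\Gamma$-Lipschitz and $\mathbb E\,\Xi\le C_2\sigma\Gamma\sqrt{k/d}$. If $C$ is large enough, this mean is at most $\sigma/4$, and
$$\Pr(\Xi>\sigma/2)\le\exp\big(-d/(C\Gamma^2)\big).$$
On the complementary event, (B.2) gives $2\|x^TW^{(t)}\|\ge\|x^TW^{(t)}Z^T\|\ge\sigma/2$ for every unit vector $x$. Hence $N_t\succeq(\sigma/4)^2I$. ∎

## Appendix C. Proof of Theorem 3.1

We use the normal form and the conclusion of Lemma 3.3. Note that $\chi=a/(\alpha\beta\delta)\ge1$, and put $\theta=\eta/\chi^2\le1$.

**Step 1: the first sweep.** Multiplying (A.3) on the right by $V_{L+1}^{-1}$ shows that $V_0(M_t-M^*)$ obeys the same recursion as $R_t$. Under (N), this recursion does not increase the Frobenius norm. Hence $\|V_0M_t\|\le\|W^*\|+\|E_0\|_F$. By (A.2) and Lemma 3.3, the matrices $A_t=V_0C_t$ satisfy
$$\alpha\delta\le\sigma_{\min}(A_t)\le\|A_t\|\le a\qquad(0\le t<L). \tag{C.1}$$
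During the first sweep, $\kappa(B)=1/\beta$. Lemma A.1 therefore gives $r_{t+1}\le(1-\theta)r_t$, which is part 1.

Under (O), use instead $\|M_t-M^*\|_F\le\kappa r_t\le\kappa r_0$. This proves (C.1), and hence part 1, with the modified value of $a$.

For part 2, put
$$y=\|W^*X\|,\qquad \Lambda=\log\Big[\frac{3\chi}\eta\Big(1+\frac{r_0}y\Big)\Big]>1,\qquad h=\lceil30\Lambda/\theta\rceil,\qquad K=2h\chi^2 .$$
Then $h\le31\Lambda/\theta\le L/2$. We treat all iterations after time $h$ as a perturbation of the network at time $h$.

**Step 2: at time $h$, every product $V_{[i,j]}$ has norm at most $K$.** Let $1\le u<v\le h$, and let $\Pi_u=I-A_u^\dagger A_u$ be the orthogonal projector onto $\ker A_u$. The columns of $D_{u+1}$ lie in the range of $A_u^T$, so $\Pi_uV_{u+1}=\Pi_u$. Also, $A_uV_{[u+1,v]}=A_v$. Splitting $I=\Pi_u+A_u^\dagger A_u$ gives
$$V_{[u+1,v]}=\Pi_uV_{[u+2,v]}+A_u^\dagger A_v .$$
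By (C.1), the last term has norm at most $\chi$. Induction on the length of the product yields
$$\|V_{[u+1,v]}\|\le1+(v-u)\chi\le h\chi .$$
Lemma A.1 gives $\|V_1\|\le1+r_0\le1+a\le2\chi$. All remaining factors are frozen or not yet trained, and have norm one. The claim follows.

**Step 3: the residual at time $h$.** Maximizing $x^3e^{-\theta x/2}$ over $x>0$ gives $h^3e^{-\theta h/2}\le11/\theta^3$. The choice of $h$ gives $r_0e^{-\theta h/2}\le(\eta/(3\chi))^{15}y$. Since $r_h\le e^{-\theta h}r_0$,
$$432K^3\chi^3r_h=3456\,h^3\chi^9r_h\le38016\,\frac{\chi^{15}}{\eta^3}\Big(\frac{\eta}{3\chi}\Big)^{15}y\le y. \tag{C.2}$$
In particular, $r_t\le y/2$ for all $t\ge h$.

**Step 4: all later iterations.** Let $s_t=\sum_{u=h+1}^t\|D_u\|$ and $s_*=1/(12K^2\chi)$. We prove by induction that $s_t\le s_*$ for all $t\ge h$. The case $t=h$ is trivial. Suppose that the bound holds up to time $t$.

At any time $u\in[h,t]$, expand a product $V_{[i,j]}$ around its value at time $h$. A term with $k$ perturbed factors contains $k+1$ unperturbed products, possibly empty, each of norm at most $K$. The total change is therefore at most
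$$\sum_{k\ge1}K^{k+1}s_*^k\le2K^2s_*=\frac1{6\chi}\le\frac16\min\{\alpha\delta,\beta\}. \tag{C.3}$$

Consider an update of a layer $j>h$. At time $h$, its matrix $A$ equals $A_h$, and its matrix $B$ has singular values in $[\beta,1]$. By (C.1) and (C.3), the current matrices satisfy
$$\kappa(A)\kappa(B)\le(7/5)^2\chi<2\chi .$$
Such an update multiplies the residual by at most $1-\theta/4$, and no update increases it. After time $h$, blocks of $L-h\ge h$ such updates alternate with blocks of $h$ other updates, starting with the former. Hence
$$r_u\le e^{-\theta(u-h)/8}\,r_h\qquad(h\le u\le t+1). \tag{C.4}$$

Now consider an update of any layer $j$ from a time $u\in[h,t]$. By Step 2 and (C.3), $\|V_j\|\le2K$. Thus
$$2K\|A\|\|B\|\ge\|AV_jB\|\ge y-r_u\ge y/2,$$
and Lemma A.1 gives $\|D_{u+1}\|\le4K\eta r_u/y$. We sum this bound using (C.4) and $\sum_{i\ge0}e^{-\theta i/8}\le1+8/\theta\le9/\theta$. By (C.2),
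$$s_{t+1}\le\frac{36K\chi^2r_h}{y}\le\frac1{12K^2\chi}=s_* .$$

This closes the induction. The increments are summable, so the weights converge. Together with part 1, (C.4) gives $r_t\le e^{-\theta t/8}r_0$ for all $t$, so the limit is a global minimizer. ∎

## Appendix D. Proof of Theorem 3.4

We use a path-length argument of the kind found in [12]. In normal form, the hypothesis reads $\kappa r_0\le1/7$. Let $s_t=\sum_{u=1}^t\|D_u\|_F$. We show by induction that $s_t\le0.35$.

Assume this up to time $t$. At a time $u\le t$, let $\epsilon_i$ be the spectral distance of $V_i$ from its initial value. Then $\sum_i\epsilon_i\le s_u$, and for $1\le i\le L$ the singular values of $V_i$ lie in $[1-\epsilon_i,1+\epsilon_i]$. All factors of $A$ are square or wide, and all factors of $B$ are square or tall. Therefore
$$\sigma_{\min}(A)\sigma_{\min}(B)\ge\frac{1-s_u}{\kappa},\qquad \|A\|\|B\|\le e^{s_u}. \tag{D.1}$$
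By Lemma A.1,
$$2r_u(r_u-r_{u+1})\ge r_u^2-r_{u+1}^2\ge\|D_{u+1}\|_F\|G\|_F\ge(s_{u+1}-s_u)\frac{1-s_u}{\kappa}\,r_u .$$
With $f(s)=s-s^2/2$, concavity gives
$$f(s_{u+1})-f(s_u)\le(1-s_u)(s_{u+1}-s_u)\le2\kappa(r_u-r_{u+1}).$$
This also holds when $r_u=0$, since then nothing moves.

The second inequality gives $s_{t+1}\le0.35+\frac{2/7}{0.65}<1$. Summing over $u\le t$ gives $f(s_{t+1})\le2/7<f(0.35)$. Since $f$ is increasing on $[0,1]$, we conclude that $s_{t+1}\le0.35$.

By (D.1), every iteration has
$$\kappa(A)^2\kappa(B)^2\le(e^{0.35}/0.65)^2\kappa^2<5\kappa^2 ,$$
and Lemma A.1 proves (3.1). ∎

**Comparison with [14].** Shin assumes $\|E_0\|_F\le\tilde\sigma/c$, where $\tilde\sigma=\sigma_{\min}(W^*X)/\|X\|$. His constant satisfies
$$c\ge1+\frac{\kappa^2}{h_L\tilde\sigma},\qquad h_L=\frac{Lx(1-x)^{2L-2}}{(1+x)^{3L-1}},$$
for a specific $x\in(0,1)$. For $L\ge2$, maximizing over $x$ shows that
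$$h_L\le\frac{Lx}{(1+x)^{5L-3}}\le\frac{L}{e(5L-4)}<\frac18 .$$
Hence $\|E_0\|_F\le\tilde\sigma^2/(\tilde\sigma+8\kappa^2)$. Combining this with $\tilde\sigma\le\|W^*\|\le1+\|E_0\|_F$ gives $\tilde\sigma\le8/7$. Thus
$$\|E_0\|_F\le\frac{8}{7+49\kappa^2}\le\frac1{7\kappa},$$
which implies $r_0\le\sigma_{\min}(X)/7$.

## Appendix E. Proof of Theorem 3.6

We use the original variables. Choose unit vectors $u,v$ with $W^{(0)}v=u$, and set
$$X=I-(1-1/\kappa)vv^T,\qquad W^*=W^{(0)}-2uv^T,\qquad Y=W^*X .$$
Then $r_0=2/\kappa$, and $W^*$ differs from $W^{(0)}$ only in the sign of one singular pair.

Let $z_j=W_{j:1}v$ at initialization. These are unit vectors, with $z_0=v$ and $z_L=u$. Each initial layer has norm one, so it also satisfies $W_j^Tz_j=z_{j-1}$. We may therefore write
$$W_j=w_jz_jz_{j-1}^T+O_j,\qquad O_jz_{j-1}=0,\quad z_j^TO_j=0,$$
with $w_j=1$ initially. For weights of this form, put $p=\prod_iw_i$. Then
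$$W_{L:1}-W^*=(1+p)uv^T,\qquad G_j=\kappa^{-2}(1+p)\Big(\prod_{i\ne j}w_i\Big)z_jz_{j-1}^T .$$
So the form is preserved, and only the scalars $w_j$ change.

Since $n_0,n_L\ge2$, there are unit vectors $u'\perp u$ and $v'\perp v$. The vectors $W_{L:j+1}^Tu'$ and $W_{j-1:1}Xv'$ keep their initial values, which have norm one. While all $|w_i|\le1$, both norms in (N) therefore equal one, and $\tau=\eta$.

Put $\lambda=\eta/\kappa^2\le1/9$. While all $w_i\in[\frac12,1]$, an update lowers $w_j$ by $\Delta=\lambda(1+p)p/w_j$, and
$$\lambda p\le\Delta\le\min\{1/4,\ 4\lambda p\}.$$
The new product satisfies $0<p_+\le p(1-\lambda p)$, so $1/p_+\ge1/p+\lambda$. Thus $p\le1/(\lambda t)$ after $t\geq1$ iterations. In sweep $i+1$, for $i\ge1$, this gives $\Delta\le4/(iL)$.

Let $k=\lfloor e^{L/16-1}\rfloor$. By induction over the iterations, during the first $k+1$ sweeps each $w_j$ decreases by at most
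$$\frac14+\frac4L\sum_{i=1}^k\frac1i\le\frac12 .$$
Here the sum is empty if $k=0$, and is at most $1+\log k\le L/16$ otherwise. Hence $p>0$ and $r_t=(1+p)/\kappa\ge r_0/2$ for all $t\le(k+1)L$. ∎

## Appendix F. Proof of Theorem 3.8

Normalize $X$ as in Appendix A, and let $H_t=XN_tX$. By Lemma 3.2, during the first sweep,
$$E_tX=E_0X\Psi_t,\qquad \Psi_0=I,\quad \Psi_{t+1}=\Psi_t\big(I-\eta H_t/\|H_t\|\big).$$
Thus $u_t=1-\|\Psi_t\|$ is nondecreasing and lies in $[0,1]$.

Put $Z_t=E_0X(I-\Psi_t)$, so that $W^{(t)}X=W^{(0)}X-Z_t$ and $PZ_t=Z_t$. For a unit vector $x$, the formula for $N_t$ gives
$$x^TH_tx=\|Xx\|^2-2\langle PW^{(0)}Xx,Z_tx\rangle+\|Z_tx\|^2 .$$
The middle term has absolute value at most $2\omega\|Xx\|\|Z_tx\|$. Moreover, $\rho_-u_t\le\|Z_tx\|\le2\rho_+$. It follows that
$$(1-\omega)(\kappa^{-2}+\rho_-^2u_t^2)\le x^TH_tx\le(1+2\rho_+)^2,$$
and hence
$$1-u_{t+1}\le(1-u_t)\big(1-\mu(\kappa^{-2}+\rho_-^2u_t^2)\big). \tag{F.1}$$

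Let $v_t=\kappa^{-1}+\rho_-u_t$ and $c=\mu\rho_-/4$. Then $cv_t\le1$ and $\kappa^{-2}+\rho_-^2u_t^2\ge v_t^2/2$. While $u_t\le\frac12$, (F.1) gives $v_{t+1}\ge v_t(1+cv_t)$, so
$$\frac1{v_{t+1}}\le\frac1{v_t}-\frac{c}{1+cv_t}\le\frac1{v_t}-\frac{\mu\rho_-}8 .$$
Since $1/v_0=\kappa$ and $1/v_t>0$, we must have $u_t>\frac12$ by time $\lceil8\kappa/(\mu\rho_-)\rceil$.

From then on, (F.1) shows that each iteration of the first sweep multiplies $\|\Psi_t\|$ by at most $1-\mu\rho_-^2/4$. Therefore $\|\Psi_T\|\le\varepsilon$ and $r_T\le\varepsilon r_0$. By Lemma A.1, the residual does not increase afterwards. ∎
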